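# Bandwidth-free Root-n Inference for Shape-constrained M-regression under Complex Temporal Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies M-regression with time-varying coefficients, fitted without a kernel or bandwidth by minimizing a convex loss under derivative constraints such as monotonicity, convexity or a Lipschitz bound. The order of the constraint may differ between coefficients. The data form a nonstationary time series with geometrically decaying dependence, covariates and scores with moments of all orders, and a Hessian of bounded variation in time. The coefficients lie inside a known box. Apart from finitely many jumps or kinks, their constrained derivatives are bounded and satisfy the constraints strictly. Under these and standard regularity conditions, the cumulative sum of the fit has a uniform Bahadur representation with remainder $o_{\mathbb P}(n^{-1/2})$ on the whole time interval. The result includes monotone quantile regression, where stochastic equicontinuity fails. Away from breaks and endpoints, the same fit estimates each coefficient uniformly at the optimal rate for its own order, up to a factor $n^\varepsilon$. A reweighting bootstrap gives asymptotically exact simultaneous bands for the cumulative regression function.

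*Keywords:* Bahadur representation, cumulative regression function, Kiefer–Wolfowitz theorem, nonstationary time series, quantile regression, shape constraint.

## 1 Introduction

Knowledge about a changing relationship is often qualitative. A warming trend may be increasing or accelerating, while nothing is known about the scale on which it should be smoothed. Consider the time-varying M-regression model

$$
y_i=x_i^\top\beta(i)+e_i,\qquad \mathbb E\{x_i\psi(e_i)\}=0,\qquad i=1,\dots,n, \tag{1}
$$

where $x_i\in\mathbb R^p$ with $p$ fixed, $\{(x_i,e_i)\}$ is nonstationary, and $\psi$ is the left derivative of a convex loss $\rho$. Least squares, quantile, expectile and Huber regression are special cases.

Liu and Zhou (2023) based inference for (1) on the cumulative regression function (CRF)

$$
\Lambda(t)=n^{-1}\sum_{i\le nt}\beta(i),\qquad 0\le t\le1 .
$$

They estimate it at rate $\sqrt n$ by summing bias-corrected local linear M-estimates, and they use it to test shape hypotheses. Their theory assumes twice differentiable coefficients and piecewise local stationarity. It uses one bandwidth for the estimate and another for the bootstrap. A main reason for testing a shape is that it should simplify the subsequent analysis. This raises the question whether the shape can replace the smoothing altogether.

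We show that it can, for coefficients that satisfy their constraints strictly and under the conditions of Section 5. The estimator minimizes the total loss subject to a constraint on the $d_j$-th derivative of the $j$-th coefficient. It has the following properties.

1. Its CRF has the same first-order expansion as the estimator of Liu and Zhou, uniformly on $[0,1]$. For order one, Lipschitz coefficients suffice, and monotone coefficients may have finitely many jumps at unknown times. Bounded variation of the Hessian replaces local stationarity.
2. Away from breaks and endpoints, coefficient $j$ is estimated uniformly at rate $n^{-d_j/(2d_j+1)+\varepsilon}$, whatever the orders of the others. Coefficients specified as constant are asymptotically linear at rate $\sqrt n$.
3. Refitting with random block weights gives asymptotically exact bands for the CRF. No density or Hessian is estimated. If the scores are uncorrelated, no block length is needed either.

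There are two obstacles. First, correlated regressors couple coefficients that fluctuate on different time scales, and the fit has no max-min formula. We compare it with a mixture of the fit and the truth, using a different exponential weight for each coefficient. Successive Schur complements turn the resulting inequalities into one positive quadratic form. The use of such weights is borrowed from Agmon (1982).

Second, for a monotone coefficient and a discontinuous $\psi$, the supremum of the empirical process remainder can be as large as the leading term, even near the truth (Remark 1). The related failure of the Donsker property for lower layers in the plane is due to Dudley (1982). We show that the fit is affine on most short blocks and is nearly determined by a noisy summary of the linear scores. That summary is almost uninformative about the remainder, which therefore cancels over time. Adding noise to limit selection bias is familiar from adaptive data analysis (Dwork et al., 2015). Here it is only a proof device.

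Earlier inference for time-varying quantile regression and integrated parameters relies on local smoothing (Wu and Zhou, 2017; Mies, 2023; Cai and Juhl, 2023). Shape restrictions on varying coefficients have been combined with splines (Kim, 2006) and with rearranged kernel estimates (Luo and Wu, 2023). Our main theorem is an M-regression counterpart of the theorem of Kiefer and Wolfowitz (1976). Its extensions by Balabdaoui and Wellner (2007) and Durot and Lopuhaä (2014) concern one convex or monotone function. Balabdaoui, Foucart and Wellner (2013) describe the difficulties at higher orders.

For isotonic quantiles, see Abrevaya (2005) and Mösching and Dümbgen (2020). Uniform rates by local perturbation are obtained in Dümbgen, Freitag and Jongbloed (2004), Schmidt-Hieber and Zamolodtchikov (2024), and, in a framework with general losses, arXiv:2612.09358. For least squares, Huang (2002) treats the partly linear monotone model, and Mammen and Yu (2007) and van de Geer and Muro (2015) prove oracle properties in additive models. We know of no earlier root-$n$ expansion for the unsmoothed constrained quantile fit with several varying coefficients.

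Section 2 defines the estimator and states the main results. Sections 3 and 4 treat the bootstrap and testing. Section 5 gives the assumptions and auxiliary results. All proofs are in the appendices.

## 2 Preliminary

An *interval* is a set of consecutive integers in $\{1,\dots,n\}$. For a scalar or vector sequence $f$, write $\nabla f(i)=f(i+1)-f(i)$ and

$$
\|f\|_I^2=\sum_{i\in I}|f(i)|^2,\qquad \mathrm{TV}_I(f)=\sum_{i,i+1\in I}|\nabla f(i)|,\qquad \|f\|_{BV(I)}=\max_I|f|+\mathrm{TV}_I(f).
$$

We omit $I$ when it is the whole range, and put $\langle u,f\rangle=\sum_iu(i)^\top f(i)$. Summation by parts gives

$$
\Big|\sum_{i\in I}u(i)^\top f(i)\Big|\le\|f\|_{BV(I)}\max_{I'\subset I}\Big|\sum_{I'}u\Big|, \tag{2}
$$

where $I'$ ranges over intervals.

We write $X\prec Y$ if, for each $\varepsilon>0$, with probability tending to one, $X\le n^\varepsilon Y$ holds simultaneously for all values of the indices involved. The constants $c,C>0$ may change from line to line.

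### 2.1 Nonstationary time series models

Let $Z_i=(x_i,e_i)=H_{i,n}(\eta_i,\eta_{i-1},\dots)$, where the $\eta_i$ are i.i.d. and the measurable filter may change with every $i$. Let $Z_i^{(k)}$ be obtained by replacing $\eta_{i-k},\eta_{i-k-1},\dots$ with independent copies, using fresh copies for each $i$. Dependence is measured by $\mathbb E\min\{1,|Z_i-Z_i^{(k)}|\}$, a variant of the measure of Wu (2005). This quantity decays geometrically for the piecewise locally stationary processes of Zhou (2013) when their dependence measures do.

Write $W_i=x_i\psi(e_i)$ for the score, and put

$$
g_i(\theta)=-\mathbb E\{x_i\psi(e_i-x_i^\top\theta)\}.
$$

The Hessian $\Sigma_i$ is the derivative of $g_i$ at zero.

### 2.2 Constrained estimation of the CRF

Fix $B>0$, orders $1\le d_1\le\dots\le d_p$ and bounds $-\infty<a_j<b_j\le\infty$. Define

$$
\mathcal N_j=\{f\in[-B,B]^n:\ a_j\le n^{d_j}\nabla^{d_j}f(i)\le b_j\ \text{ for }1\le i\le n-d_j\}.
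$$

With $a_j=0$ and $b_j=\infty$, orders one and two give increasing and convex coefficients. The opposite shapes follow by changing the sign of a regressor. A finite $b_j$ gives a smoothness class. We also allow $d_j=\infty$ for $j>1$, meaning that $\mathcal N_j$ consists of the constant sequences in $[-B,B]$. Let $d_*$ be the largest finite order and $\mathcal N=\prod_j\mathcal N_j$.

The estimator is any measurable solution of the convex program

$$
\hat\beta\in\operatorname*{argmin}_{f\in\mathcal N}\sum_{i=1}^n\rho\{y_i-x_i^\top f(i)\},\qquad \hat\Lambda(t)=n^{-1}\sum_{i\le nt}\hat\beta(i). \tag{3}
$$

For quantile regression this is a linear program.

Assumption (A1) permits breaks in $\beta$ on an unknown set $\mathcal S$ of bounded size, which by convention contains $1$ and $n$. Put

$$
D(i)=1+\operatorname{dist}(i,\mathcal S),\qquad h_j=n^{2d_j/(2d_j+1)},
$$

with $h_j=n$ if $d_j=\infty$.

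**Theorem 1.** *Under (A1)–(A4) of Section 5, uniformly in $i$ and $j$,*

$$
|\hat\beta_j(i)-\beta_j(i)|\prec h_j^{-1/2}+D(i)^{-1/2}.
$$

The rate $h_j^{-1/2}=n^{-d_j/(2d_j+1)}$ is the usual pointwise minimax rate for one function with $d_j$ bounded derivatives. Although it is slower than $n^{-1/2}$, the errors cancel when summed. Define

$$
r_n=n^{-(d_*+1)/(2d_*+1)}+n^{-1/2-1/480}\,\mathbf 1\{d_1=1\}=o(n^{-1/2}),
$$

$$
\Gamma_n(t)=n^{-1}\operatorname{Var}\Big(\sum_{i\le nt}\Sigma_i^{-1}W_i\Big).
$$

**Theorem 2.** *Suppose (A1)–(A5) hold.*

*(i) If all orders are finite, then*

$$
\sup_{0\le t\le1}\Big|\hat\Lambda(t)-\Lambda(t)-\frac1n\sum_{i\le nt}\Sigma_i^{-1}W_i\Big|\prec r_n .
$$

*If also $\Gamma_n\to\Gamma$ pointwise, then $\sqrt n(\hat\Lambda-\Lambda)\Rightarrow\mathbf U$, a continuous centered Gaussian process with covariance $\Gamma(s\wedge t)$.*

*(ii) Suppose exactly the first $q<p$ orders are finite, and let $\beta_c$ collect the constant coefficients. Let $Q_i$ be the $p\times(p-q)$ matrix whose last $p-q$ rows form the identity and for which the first $q$ rows of $\Sigma_iQ_i$ vanish. Then*

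$$
\Big|\hat\beta_c-\beta_c-\Big(\sum_iQ_i^\top\Sigma_iQ_i\Big)^{-1}\sum_iQ_i^\top W_i\Big|\prec r_n .
$$

*Hence $\sqrt n(\hat\beta_c-\beta_c)$ is asymptotically centered normal if $n^{-1}\sum_iQ_i^\top\Sigma_iQ_i$ and $n^{-1}\operatorname{Var}(\sum_iQ_i^\top W_i)$ converge.*

The linear term in (i) is the one obtained by Liu and Zhou (2023). Where both theories apply, dropping the bandwidth therefore costs nothing to first order. Part (ii) covers partly linear monotone quantile regression. The exponent $1/480$ has not been optimized.

**Remark 1.** To see why order one is delicate, take the quantile loss, $x_i=1$, i.i.d. errors and $\beta(i)=i/n$. Divide time into $n^{1/3}$ equal intervals. On each, either keep $\beta$ or replace it by its midpoint value. Every resulting sequence is monotone and within $n^{-1/3}$ of $\beta$. Each replacement changes the centered score sum by an independent amount of order $n^{1/6}$, so selecting the positive changes produces a total of order $n^{1/2}$. A uniform bound over a neighborhood of $\beta$ thus cannot prove Theorem 2.

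## 3 The Reweighting Bootstrap

Divide time into consecutive blocks of length $m$, the last possibly shorter. Draw independent symmetric signs $R_b$, independently of the data, and set $w_i=1+R_b/2$ on block $b$. Let $\hat\beta^*$ minimize

$$
\sum_iw_i\rho\{y_i-x_i^\top f(i)\},\qquad f\in\mathcal N. \tag{4}
$$

Let $\hat\Lambda^*$ be its CRF, and put $\Phi_n=2\sqrt n(\hat\Lambda^*-\hat\Lambda)$. This combines perturbation of the minimand (Jin, Ying and Wei, 2001) with multipliers on block sums (Zhou, 2013).

For a fixed nonzero matrix $\mathbf C$ with $p$ columns, let $\hat q_{1-\alpha}$ be the $(1-\alpha)$-quantile of $\sup_t|\mathbf C\Phi_n(t)|_\infty$ given the data.

**Theorem 3.** *Suppose (A1)–(A5) hold and all orders are finite. Assume either that $m\to\infty$ and $m\le n^a$ for some $a<1/3$, or that $m=1$ and the $W_i$ are uncorrelated. Then, for $0<\alpha<1$,*

$$
\mathbb P\Big(\sup_{0\le t\le1}\sqrt n\,|\mathbf C\{\hat\Lambda(t)-\Lambda(t)\}|_\infty\le\hat q_{1-\alpha}\Big)\to1-\alpha .
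$$

*If also $\Gamma_n\to\Gamma$, then $\Phi_n\Rightarrow\mathbf U$ conditionally on the data, in probability.*

## 4 Applications to Hypothesis Testing

An exact, parametric or qualitative hypothesis specifies a nonempty set $\mathcal H$ of possible functions $\mathbf C\Lambda$. Let $\operatorname{dist}(\cdot,\mathcal H)$ be the distance in the norm $\sup_t|\cdot|_\infty$. Reject the hypothesis when $\sqrt n\operatorname{dist}(\mathbf C\hat\Lambda,\mathcal H)>\hat q_{1-\alpha}$.

**Proposition 1.** *Assume the conditions of Theorem 3. If $\sqrt n\operatorname{dist}(\mathbf C\Lambda,\mathcal H)\to0$, the rejection probability is at most $\alpha+o(1)$, and it tends to $\alpha$ when $\mathcal H$ is a singleton. If $\sqrt n\operatorname{dist}(\mathbf C\Lambda,\mathcal H)\to\infty$, it tends to one.*

The fitted class must contain the coefficient strictly, under both the null and the alternative. For example, to test that a derivative is nonnegative, one can fit with $a_j=-1$ and $b_j=\infty$.

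## 5 Assumptions and Auxiliary Theoretical Results

### 5.1 Model assumptions

All constants below are independent of $i$ and $n$. The coefficients may depend on $n$.

**(A1)** We have $\beta\in\mathcal N$ and $|\beta_j(i)|\le B-c_0$. There is a set $\mathcal S\supset\{1,n\}$ with at most $C_0$ elements such that, for finite $d_j$,

$$
a_j+c_0\le n^{d_j}\nabla^{d_j}\beta_j(i)\le\min(b_j-c_0,C_0),\qquad i\notin\mathcal S,\ i\le n-d_j .
$$

**(A2)** For some $\chi\in(0,1)$, $\mathbb E\min\{1,|Z_i-Z_i^{(k)}|\}\le C_0\chi^k$. Every moment of $|x_i|+|\psi(e_i)|$ is bounded uniformly in $i$ and $n$.

**(A3)** We have $|\psi(y)-\psi(y')|\le C_0(1+|y-y'|)$. With $\bar x_i=1+|x_i|$, the envelope

$$
\Omega_i(\theta,r)=\bar x_i\{\psi(e_i-x_i^\top\theta+r\bar x_i)-\psi(e_i-x_i^\top\theta-r\bar x_i)\}
$$

satisfies $\mathbb E\,\Omega_i(\theta,r)\le C_0r$ for all $\theta$ and $r>0$.

**(A4)** We have $|g_i(\theta)-\Sigma_i\theta|\le C_0|\theta|^2$ on $[-2B,2B]^p$. The $\Sigma_i$ are symmetric with eigenvalues in $[c_0,C_0]$, and $\sum_i|\Sigma_{i+1}-\Sigma_i|\le C_0$.

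**(A5)** The smallest eigenvalue of $\operatorname{Var}(\sum_IW_i)$ is at least $c_0|I|$ whenever $|I|\ge C_0$.

Assumption (A1) allows jumps of a monotone coefficient and kinks of a convex one. Its strictness cannot simply be dropped. For isotonic least squares with a constant mean, the error of the CRF is the convex minorant of a random walk and has a non-Gaussian limit. Flat stretches are covered by taking $a_j<0$.

Assumption (A3) holds if $\psi$ is Lipschitz. For quantile regression, (A3) and the expansion in (A4) hold if the conditional density $f_i(\cdot\mid x_i)$ of $e_i$ is uniformly bounded and Lipschitz. In that case $\Sigma_i=\mathbb E\{f_i(0\mid x_i)x_ix_i^\top\}$.

Strict exogeneity is not required. For unbounded $\psi$, the moment condition on $\psi(e_i)$ is stronger than that of Liu and Zhou (2023).

The map $t\mapsto\theta^\top g_i(t\theta)$ is nondecreasing. The lower bound that (A4) gives near zero therefore extends to the whole cube:

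$$
\theta^\top g_i(\theta)\ge c|\theta|^2,\qquad |g_i(\theta)-\Sigma_i\theta|\le C_0|\theta|^2,\qquad \theta\in[-2B,2B]^p . \tag{5}
$$

### 5.2 Localization and a weighted Bahadur representation

For an interval $J$, let $3J$ consist of $J$ and the $|J|$ integers on either side. Call $J$ an *$\ell$-cell* if $|J|\le\ell$ and either $|J|=1$ or $3J\cap\mathcal S=\emptyset$. The next result is deterministic.

**Proposition 2.** *Assume (A1). Let $\Sigma_i$ be as in (A4), let $g_i$ be any maps satisfying (5), and let $w_i\in[1/2,3/2]$. Suppose $\hat f=\beta+\delta\in\mathcal N$ and $v(i)=w_ig_i(\delta(i))-u(i)$ satisfy*

$$
\langle v,f-\hat f\rangle\ge0\quad\text{for all }f\in\mathcal N. \tag{6}
$$

*Suppose also that $|\sum_Iu|\le L|I|^{1/2}$ for every interval $I$, where $1\le L\le n^{1/4}$. For large $n$ there is $\mathcal E\le CL\log n$ such that, for every $j$:*

*(a) $\|\delta_j\|_I\le\mathcal E$ whenever $|I|\le h_j$;*

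*(b) $\|\delta_j\|_{BV(J)}\le C\mathcal E|J|^{-1/2}$ for every $h_j$-cell $J$;*

*(c) $|\sum_Iv_j|\le C\mathcal E^2h_j^{1/2}$ for every interval $I$.*

Call deterministic weights $w_i\in[1/2,3/2]$ *admissible* if $\operatorname{Var}(\sum_Iw_iW_{ij})\ge c_0|I|/8$ for all $j$ and $|I|\ge\sqrt n$. Unit weights are admissible under (A5).

**Proposition 3.** *Assume (A1)–(A4), with all orders finite. Uniformly over admissible weights, the error $\delta$ of a minimizer of (4) satisfies*

$$
\max_{k\le n}\Big|\sum_{i\le k}w_i\{\delta(i)-\Sigma_i^{-1}W_i\}\Big|\prec nr_n .
$$

Uniformity here means that the exceptional probability tends to zero uniformly in the weight vector.

## Appendix A. Outline of Proofs

Lemma 1 converts local quadratic bounds into bounds on differences and variation. It is used to construct feasible competitors and prove Proposition 2. Lemmas 2 and 3 verify the noise condition of that proposition, which gives Theorem 1. They also bound the nonlinear remainder when $d_1\ge2$. Lemma 4 bounds it when $d_1=1$. Proposition 3 then follows by inverting the score equation. Lemma 5 supplies the central limit theorems needed for Theorems 2 and 3.

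## Appendix B. Proofs

For $1\le\ell\le n$, the maximal dyadic $\ell$-cells form a partition $\mathcal P(\ell)$ of $\{1,\dots,n\}$. Each cell satisfies $|J|\asymp\min\{\ell,D(i)\}$ for $i\in J$. Call a cell *long* if $|J|>\ell/2$, and *short* otherwise. A short cell lies within $C|J|$ of $\mathcal S$. Hence there are boundedly many short cells of each dyadic length, and $O(\log n)$ in total.

Every $f\in\mathcal N_j$ has $\|f\|_{BV}\le C$. Indeed, for finite $d=d_j$, the sequence $f(i)-a_j(i/n)^d/d!$ is bounded and has nonnegative $d$-th differences. It therefore has at most $d$ monotone pieces.

### B.1 Deterministic estimates

**Lemma 1.** *Let $|J|=N$ and $K\ge0$, and suppose $\nabla^df\ge-K$ within $3J$. Put $H=N^{-1/2}\|f\|_{3J}+KN^d$. Then $\|f\|_{BV(J)}\le CH$. If $N\ge N_0(d)$, then also $\max_J|\nabla^lf|\le CN^{-l}H$ for $0\le l<d$.*

*Proof.* The first claim is immediate for bounded $N$, so let $N$ be large. Take a cutoff $0\le\vartheta\le1$ that equals one on $J$, is supported within $N/2$ of $J$, and satisfies $|\nabla^l\vartheta|\le CN^{-l}$ for $l\le d$. Summation by parts gives

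$$
\sum_J|\nabla^df|\le\sum\vartheta\,(\nabla^df+2K)\le CN^{1-d}H .
$$

Take a second such cutoff, supported in $J$ and with sum at least $cN$. Summation by parts shows that the corresponding weighted average of $\nabla^lf$ is $O(N^{-l}H)$. The oscillation of $\nabla^lf$ on $J$ is at most $\sum_J|\nabla^{l+1}f|$. Descending induction on $l$ proves both claims. ∎

**Proof of Proposition 2.**

*Step 1: the scales.* Taking $f=\beta$ in (6) and using (2) and (5) gives

$$
c\|\delta\|^2\le\langle u,\delta\rangle\le CL\sqrt n .
$$

For $x>0$ put $\ell_j(x)=n(x^2/n)^{1/(2d_j+1)}$, which equals $n$ if $d_j=\infty$. Let $\mathcal E$ be the smallest number $2^kL$, $k\ge0$, such that

$$
\|\delta_j\|_I\le\mathcal E\quad\text{for all }j\text{ and all }|I|\le\ell_j:=\ell_j(\mathcal E). \tag{7}
$$

Then $\mathcal E\le\max(L,2\|\delta\|)$, so $\mathcal E^2\le Cn^{3/4}$. It follows that $n^{2/3}\le\ell_1\le\dots\le\ell_p\le n$, that $\ell_j=o(n)$ for finite $d_j$, and that

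$$
\omega:=\frac{\mathcal E\sqrt n}{\ell_1}\le\Big(\frac{\mathcal E^2}{n}\Big)^{1/6}\to0,\qquad \frac{\ell_{k-1}}{\ell_k}\to0\ \text{ if }d_{k-1}<d_k . \tag{8}
$$

For finite $d_j$ we have $\nabla^{d_j}\delta_j\ge-Cn^{-d_j}$ off $\mathcal S$, and $(\ell_j/n)^{d_j}=\mathcal E\ell_j^{-1/2}$. Lemma 1 gives

$$
\|\delta_j\|_{BV(J)}\le C\mathcal E|J|^{-1/2}\quad\text{for every }\ell_j\text{-cell }J, \tag{9}
$$

$$
|\nabla^l\delta_j(i)|\le C\ell_j^{-l}(\ell_j/n)^{d_j}\quad\text{if }D(i)\ge3\ell_j,\ 0\le l<d_j . \tag{10}
$$

Bound (9) is immediate for singletons and for $d_j=\infty$. By (10), the box constraint on $\hat f_j$ is inactive where $D\ge3\ell_j$.

*Step 2: the cumulative score.* We claim that

$$
\max_I\Big|\sum_Iv_j\Big|\le C\mathcal E\ell_j^{1/2}. \tag{11}
$$

We first reduce the claim to $|I|\le\ell_j$. This is needed only for finite $d=d_j$. Since $\mathcal N$ is a product of polytopes, (6) holds coordinatewise and has Lagrange multipliers. Thus there is a sequence $\lambda$ such that, wherever the box is inactive,

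$$
v_j(i)=(-1)^d\nabla^d\lambda(i-d). \tag{12}
$$

Moreover, $\lambda(i)>0$ forces $n^d\nabla^d\hat f_j(i)=a_j$, and $\lambda(i)<0$ forces $n^d\nabla^d\hat f_j(i)=b_j$.

Consider an interval of length at least $C_1\ell_j$ inside $\{D\ge4\ell_j\}$. By (10) with $l=d-1$, the average of $n^d\nabla^d\delta_j$ over it is smaller than $c_0$ in absolute value if $C_1$ is large. By (A1), $\lambda$ can be neither positive throughout nor negative throughout.

In $d$ adjacent intervals of this kind we can therefore choose $d$ points at which $\lambda$ alternates weakly in sign, starting with either sign. Each differencing preserves weak alternation with one point fewer. Hence $V(i)=(-1)^d\nabla^{d-1}\lambda(i-d+1)$ takes a nonnegative and a nonpositive value on their union. By (12), $V(i)-V(i-1)=v_j(i)$ there. So

$$
|V|\le C\max_{|I|\le\ell_j}\Big|\sum_Iv_j\Big|
$$

on each component of $\{D\ge4\ell_j\}$ that is longer than $2dC_1\ell_j$. There are boundedly many components, and the remaining points form boundedly many intervals of length $O(\ell_j)$. This proves the reduction.

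Define the matrix $P_k(i)$ by

$$
(P_k(i)\theta)_l=\theta_l\ \ (l\ge k),\qquad (\Sigma_iP_k(i)\theta)_l=0\ \ (l<k).
$$

Then $P_1$ is the identity, $P_k\theta$ depends only on $\theta_k,\dots,\theta_p$, and $\|P_k\|_{BV}\le C$ by (A4). Also

$$
\theta^\top\Sigma_iP_k\theta=(P_k\theta)^\top\Sigma_iP_k\theta\ge c_0\sum_{l\ge k}\theta_l^2 . \tag{13}
$$

Let $\pi(i)$ be the $j$-th column of $P_j(i)$. The first $j-1$ entries of $\Sigma_i\pi(i)$ vanish, so

$$
v_j+\sum_{l<j}\pi_lv_l=\pi^\top v=O\Big(\sum_{l\ge j}|\delta_l|+|\delta|^2\Big)-\pi^\top u .
$$

Sum over an interval with $|I|\le\ell_j$, and use (2) and (7):

$$
\Big|\sum_Iv_j\Big|\le C\sum_{l<j}\max_{I'}\Big|\sum_{I'}v_l\Big|+C(\mathcal E+L)\ell_j^{1/2}+C\mathcal E^2\ell_j/\ell_1 .
$$

The last term is at most $C\omega\mathcal E\ell_j^{1/2}$. Induction on $j$ proves (11).

Since $h_j\le\ell_j\le\mathcal E^2h_j$, claims (a)–(c) follow from (7), (9) and (11). It remains to bound $\mathcal E$, and we may assume $\mathcal E>L$. By minimality there are $j^*$ and $I^*$ with

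$$
|I^*|\le\ell_{j^*},\qquad \|\delta_{j^*}\|_{I^*}>\mathcal E/2 .
$$

Fix $i^*\in I^*$.

*Step 3: feasible mixtures.* Let $F$ be smooth, even, positive and nonincreasing on $[0,\infty)$, with $F=1$ on $[-1,1]$ and $F(x)=e^{-|x|}$ for $|x|\ge2$. For a constant $A\ge4$, put $\varphi_0=0$ and

$$
\varphi_j(i)=1-\prod_{s\in\mathcal S\cup\{i^*\}}\Big\{1-F\Big(\frac{i-s}{A\ell_j}\Big)\Big\}.
$$

The constants $c,C$ below do not depend on $A$. We have $\varphi_1\le\dots\le\varphi_p\le1$, and $\varphi_j=1$ within $A\ell_j$ of $\mathcal S\cup\{i^*\}$. Also $\varphi_j$ lies between the maximum and the sum of the translates of $F$ that define it. Since $|F^{(l)}|\le CF$, this gives $|\nabla^l\varphi_j|\le C(A\ell_j)^{-l}\varphi_j$.

Consider $f=(1-\varphi_j)\hat f_j+\varphi_j\beta_j$, which lies in the box. For finite $d=d_j$,

$$
\nabla^df(i)=\{1-\varphi_j(i)\}\nabla^d\hat f_j(i)+\varphi_j(i)\nabla^d\beta_j(i)-\sum_{l=1}^d\binom dl\nabla^l\varphi_j(i)\,\nabla^{d-l}\delta_j(i+l).
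$$

The last sum vanishes unless $D\ge3\ell_j$ on $\{i,\dots,i+d\}$. In that case (10) bounds it by $CA^{-1}n^{-d}\varphi_j(i)$. For large $A$, the slack in (A1) absorbs this term, so $f\in\mathcal N_j$. If $d_j=\infty$, then $\varphi_j\equiv1$ and $f=\beta_j$. Thus (6) gives

$$
\langle v_j,\varphi_j\delta_j\rangle\le0,\qquad j=1,\dots,p. \tag{14}
$$

*Step 4: combining the scales.* Put $z^k=(\varphi_k-\varphi_{k-1})P_k\delta$. The $j$-th coordinate of $\sum_kz^k$ is $\varphi_j\delta_j+\sum_{k>j}z^k_j$. Hence (14) implies

$$
\sum_k\langle wg(\delta),z^k\rangle\le\sum_k\langle u,z^k\rangle+\sum_{j<k}\langle v_j,z^k_j\rangle . \tag{15}
$$

Use the first part of (5) for $k=1$. For $k\ge2$, use the second part together with (13). Since $\varphi_{j^*}=1$ on $I^*$, the left side of (15) is at least

$$
c\sum_{i,j}\varphi_j(i)\delta_j(i)^2-C\sum_{k\ge2}\sum_i|\delta(i)|^2|z^k(i)|
\ \ge\ c\mathcal E^2-C\sum_{k\ge2}\sum_i|\delta(i)|^2|z^k(i)| .
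$$

For $J\in\mathcal P(\ell_k)$, unimodality of $F$ gives $\|\varphi_k-\varphi_{k-1}\|_{BV(J)}\le C\max_J\varphi_k$. Therefore, by (9),

$$
\|z^k\|_{BV(J)}\le C\mathcal E|J|^{-1/2}\max_J\varphi_k .
$$

The sum of $\max_J\varphi_k$ over long cells is at most $CA$. Applying (2) on each cell yields

$$
|\langle u,z^k\rangle|\le CL\mathcal E(A+\log n).
$$

For $k\ge2$, the sequence $z^k$ is zero unless $d_{k-1}<d_k$, and it vanishes where $D\le A\ell_{k-1}$. For fixed $A$ and large $n$, only cells with $|J|\ge cA\ell_{k-1}$ contribute. On these cells $\|\delta\|_J^2\le C\mathcal E^2|J|/\ell_1$. Summing geometric series over the short cells, and using (11), we obtain

$$
\sum_i|\delta(i)|^2|z^k(i)|\le CA\mathcal E^3\ell_k^{1/2}/\ell_1\le CA\omega\mathcal E^2,
$$

$$
|\langle v_j,z_j^k\rangle|\le C\mathcal E^2\{A^{-1/2}+A(\ell_{k-1}/\ell_k)^{1/2}\},\qquad j<k .
$$

By (8), inequality (15) becomes

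$$
c\mathcal E^2\le CL\mathcal E(A+\log n)+C\{A^{-1/2}+A\cdot o(1)\}\mathcal E^2 .
$$

Choose $A$ large and then $n$ large. This gives $\mathcal E\le CL\log n$. ∎

### B.2 Stochastic estimates

Let $M=\lceil\log^2n\rceil$ and $\tilde Z_i=Z_i^{(M)}$. Tildes denote quantities computed from $\tilde Z_i$. These variables have the original marginal laws and are $M$-dependent. By (A2), $\max_i|Z_i-\tilde Z_i|\le n^{-5}$ with probability tending to one. Define the centered variables

$$
U_i(\theta)=\tilde x_i\psi(\tilde e_i-\tilde x_i^\top\theta)+g_i(\theta),\qquad X_i=w_iU_i(0)=w_i\tilde W_i .
$$

The weights are deterministic and lie in $[1/2,3/2]$ until the proof of Theorem 3. All bounds are uniform in them. Note that $g_i$ is Lipschitz by (A3).

**Lemma 2.** *(i) For some $\chi_1<1$, $\{\mathbb E|W_i-W_i^{(k)}|^2\}^{1/2}\le C\chi_1^k$ and $|\operatorname{Cov}(W_i,W_{i-k})|\le C\chi_1^k$.*

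*(ii) Consider at most $n^C$ sums $\sum_{i\in I}Y_i$ over subsets $I$ of $\{1,\dots,n\}$. In each sum, let the $Y_i$ be centered functions of $\tilde Z_i$, with uniformly bounded moments of every order and $\mathbb E|Y_i|\le Cr$, where $r\ge1/n$ may depend on the sum. Then*

$$
\mathbb E\max\frac{|\sum_IY_i|^2}{1+|I|r}\prec1 .
$$

*Proof.* (i) If $|Z_i-Z_i^{(k)}|<r\le1$, then $|W_i-W_i^{(k)}|\le\Omega_i(0,r)+r|\psi(e_i^{(k)})|$. The complementary event has probability at most $C_0\chi^k/r$. Taking $r=\chi^{k/3}$ and using Cauchy–Schwarz gives $\mathbb E|W_i-W_i^{(k)}|\le C\chi^{k/3}$. Interpolation with the fourth moment gives the first claim. The second follows because $W_i^{(k)}$ is independent of $W_{i-k}$.

(ii) Hölder's inequality gives $\mathbb E|Y_i|^2\le C_\varepsilon r^{1-\varepsilon}\le C_\varepsilon n^\varepsilon r$. Split each sum into $M$ sums of independent variables. By Rosenthal's inequality, its $L^k$ norm is at most

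$$
C_{k,\varepsilon}M\{(n^\varepsilon|I|r)^{1/2}+n^{1/k}\}.
$$

Taking the maximum costs a factor $n^{C/k}$, and $k$ is arbitrary. ∎

In particular, $\sum_i|W_i-\tilde W_i|$ is smaller than any power of $n^{-1}$ in $L^2$, and $|\sum_IX_i|\prec|I|^{1/2}$ uniformly over intervals.

**Lemma 3.** *Fix a deterministic family of at most $n^C$ pairs $(I,\gamma)$, where $\gamma$ is a sequence on the interval $I$ with $\|\gamma\|_{BV(I)}\le C$. Uniformly over this family, all sequences $\delta$ with $\|\delta\|_{BV}\le C$, and all subgradients $s_i\in\partial\rho(e_i-x_i^\top\delta(i))$,*

$$
\Big|\sum_{i\in I}w_i\{s_ix_i+g_i(\delta(i))-U_i(\gamma(i))\}\Big|\prec1+\{|I|\,\|\delta-\gamma\|_{BV(I)}\}^{1/2}.
$$

*Proof.* Let $J\subset I$ be an interval, let $\theta,\theta'$ be bounded points of $n^{-1}\mathbb Z^p$, and let $r$ be a bounded positive multiple of $1/n$. Lemma 2 and (A3) give, uniformly,

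$$
\Big|\sum_Jw_i\{U_i(\gamma(i)+\theta)-U_i(\gamma(i)+\theta')\}\Big|\prec1+(|J||\theta-\theta'|)^{1/2}, \tag{16}
$$

$$
\sum_J\tilde\Omega_i(\gamma(i)+\theta,r)\prec1+|J|r. \tag{17}
$$

Put $\kappa=\|\delta-\gamma\|_{BV(I)}$. Bisect $I$ successively $k_0$ times, where $2^{k_0}\asymp1+(|I|\kappa)^{1/2}$, and discard empty pieces. For each piece $J$, let $\theta_J$ be the grid point nearest to the first value of $\delta-\gamma$ on $J$.

Telescope from $0$ to $\theta_I$, and then from each parent to its children. By (16), the first link contributes $\prec1+(|I|\kappa)^{1/2}$. A child $J$ of $J'$ has $|\theta_J-\theta_{J'}|\le\mathrm{TV}_{J'}(\delta-\gamma)+C/n$. By Cauchy–Schwarz, level $k$ therefore contributes $\prec2^k+(|I|\kappa)^{1/2}$.

On a final piece $J$, choose a positive multiple $r_J$ of $1/n$ with

$$
\max_J|\delta-\gamma-\theta_J|\le r_J\le\mathrm{TV}_J(\delta-\gamma)+C/n .
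$$

Monotonicity of $\partial\rho$ and the coupling bound show that, with probability tending to one,

$$
|s_ix_i+g_i(\delta(i))-U_i(\gamma(i)+\theta_J)|\le\tilde\Omega_i(\gamma(i)+\theta_J,r_J)+Cr_J .
$$

By (17), the final pieces contribute $\prec2^{k_0}+|I|\kappa2^{-k_0}$. There are $O(\log n)$ levels, so the lemma follows. ∎

**Proof of Theorem 1.** Let $\hat f=\beta+\delta$ minimize (4). There are subgradients $s_i$ for which $v(i)=-w_is_ix_i$ satisfies (6). Write

$$
v(i)=w_ig_i(\delta(i))-X_i-\xi(i),\qquad \xi(i)=w_i\{s_ix_i+g_i(\delta(i))-U_i(0)\}. \tag{18}
$$

Lemmas 2 and 3, the latter with $\gamma=0$, give $|\sum_I(X_i+\xi(i))|\prec|I|^{1/2}$. Proposition 2 thus applies with $L=n^\varepsilon$ for every small $\varepsilon>0$. It gives

$$
\|\delta_j\|_I\prec1\ \ (|I|\le h_j),\qquad \|\delta_j\|_{BV(J)}\prec|J|^{-1/2}\ \ (J\text{ an }h_j\text{-cell}),\qquad \max_I\Big|\sum_Iv_j\Big|\prec h_j^{1/2}. \tag{19}
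$$

Apply the middle bound to $\mathcal P(h_j)$, with unit weights. ∎

Applying Lemma 3 again and using (19), we obtain

$$
\Big|\sum_I\xi\Big|\prec|J|^{1/4}\quad\text{for intervals }I\subset J\in\mathcal P(h_1). \tag{20}
$$

Summing over cells gives $\max_I|\sum_I\xi|\prec nh_1^{-3/4}$. This is at most $n^{2/5}$ if $d_1\ge2$. For $d_1=1$ it equals $n^{1/2}$, and more is needed.

### B.3 The remainder at order one

**Lemma 4.** *If $d_1=1$ and the weights are admissible, then $\max_I|\sum_I\xi|\prec n^{1/2-1/480}$.*

*Proof.* Put $\nu=n^{1/60}$, so that $h_1=\nu^{40}$. Partition time into deterministic *blocks* of length $\asymp\nu^{38}$. Partition each block into *sub-blocks* of length $\asymp\nu^{31}$. A block is *inner* if $D\ge h_1$ on it.

By (20), an interval of length $O(h_1)$ contributes $\prec\nu^{10}$ to the sum of $\xi$. It therefore suffices to bound partial sums over whole inner blocks. On these blocks $|\delta|\prec\nu^{-20}$, so the box is inactive with probability tending to one.

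*Step 1: the fit is affine on most blocks.* Fix $j$ with $d_j=1$, and let $\lambda$ be its multiplier in (12). Group the inner blocks into $O(\nu^{21})$ runs of at most $\nu$ adjacent blocks. For $i<i'$ in one run, (12) and (18) give

$$
\Big|\lambda(i')-\lambda(i)-\sum_{i<l\le i'}X_{lj}\Big|\prec\nu^{39}\nu^{-20}+\nu^{10}\prec\nu^{19}. \tag{21}
$$

Call a block *$j$-bad* if $\lambda$ takes both a nonnegative and a nonpositive value on it. Partial sums of $X$ within a block are $\prec\nu^{19}$. Hence $|\lambda|\prec\nu^{19}$ on a $j$-bad block. By (21), the sum of $X_{lj}$ between the left endpoints of two $j$-bad blocks in one run is $\prec\nu^{19}$.

For two fixed blocks $k$ places apart, that sum has variance at least $ck\nu^{38}$, by admissibility and Lemma 2(i). We use the following bound (Chen and Shao, 2004, Theorem 2.6). For a sum of centered $M$-dependent variables $Y_l$ with total variance one, the Kolmogorov distance to the standard normal law is at most $CM^2\sum_l\mathbb E|Y_l|^3$. It follows that our sum lies in $[-n^\varepsilon\nu^{19},n^\varepsilon\nu^{19}]$ with probability at most $Cn^\varepsilon k^{-1/2}$.

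Let $N_r$ count the $j$-bad blocks in run $r$. Counting pairs and applying Markov's inequality gives $\sum_rN_r^2\prec\nu^{21}\nu^{3/2}$. By Cauchy–Schwarz, $\sum_rN_r\prec\nu^{22-1/4}$.

Call an inner block *bad* if it is $j$-bad for some $j$ with $d_j=1$, and *good* otherwise. We have shown that

$$
\sum_{I\text{ bad}}|I|\prec n\nu^{-1/4}. \tag{22}
$$

On a good block, each $\hat f_j$ with $d_j=1$ is affine, with slope $a_j/n$ or $b_j/n$.

*Step 2: a noisy summary nearly determines the fit.* For a sub-block $J$, let $J^\circ$ be $J$ without its first $M$ points. Take independent standard normal vectors $G_J$, independent of everything else, and put

$$
S_J=\sum_{i\in J^\circ}X_i+\nu^{11}G_J,\qquad \bar X_i=S_J/|J|\quad(i\in J).
$$

Lemma 2 and Gaussian tail bounds give $|\sum_I\bar X_i|\prec|I|^{1/2}$. An interval with $|I|\le h_1$ contains $O(\nu^9)$ whole sub-blocks and parts of at most two others. Hence

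$$
\Big|\sum_I(X_i-\bar X_i)\Big|\prec\nu^{31/2}+\nu^{11}\nu^{9/2}+\nu^9\prec\nu^{31/2}. \tag{23}
$$

Let $\delta^\circ$ be the unique minimizer of

$$
\tfrac12\sum_iw_if(i)^\top\Sigma_if(i)-\langle\bar X,f\rangle,\qquad f\in\mathcal N-\beta .
$$

It is a continuous function of $S=(S_J)_J$. Proposition 2, with $g_i(\theta)=\Sigma_i\theta$, shows that $\delta^\circ$ satisfies the first two bounds in (19). Adding the variational inequalities for $\delta$ and $\delta^\circ$ gives

$$
c\|\delta-\delta^\circ\|^2\le\big\langle X-\bar X+\xi-w\{g(\delta)-\Sigma\delta\},\ \delta-\delta^\circ\big\rangle .
$$

On a cell $J\in\mathcal P(h_1)$, the partial sums of the first argument are $\prec\min(\nu^{31/2},|J|^{1/2})$, by (19), (20) and (23). The second argument has variation norm $\prec|J|^{-1/2}$. There are $O(\nu^{20})$ long cells and $O(\log n)$ short ones. Thus (2) yields

$$
\|\delta-\delta^\circ\|^2\prec\nu^{31/2},\qquad \sum_i|\delta(i)-\delta^\circ(i)|\prec\nu^{38-1/4}. \tag{24}
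$$

*Step 3: approximation in variation.* Put $\sigma=\nu^{-39/2}$. For an inner block $I$, let $\mathcal G_I$ be the set of sequences $\gamma$ on $I$ with these properties:

- The first value of $\gamma$ lies in $n^{-1}\mathbb Z^p$, and $\max_I|\gamma|\le\sigma$.
- If $d_j=1$, then $\beta_j+\gamma_j$ is affine with slope $a_j/n$ or, when $b_j$ is finite, $b_j/n$.
- If $d_j\ge2$, then $\gamma_j$ is constant.

This set is deterministic and has polynomial size. Let $\gamma_I\in\mathcal G_I$ minimize $\sum_I|\gamma-\delta^\circ|$, with a fixed rule for ties. Then $\gamma_I$ is a function of $S$.

With probability tending to one, each $\mathcal G_I$ also contains a sequence $\gamma_I'$ with $\|\delta-\gamma'_I\|_{BV(I)}\le C\epsilon_I$, where

$$
\epsilon_I=\begin{cases}n^{-1}+\sum_{j:d_j\ge2}\mathrm{TV}_I(\delta_j),&I\text{ good},\\ |I|/n+\mathrm{TV}_I(\delta),&I\text{ bad}.\end{cases}
$$

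To construct it, round the first value of $\delta$ to the grid and, on a good block, use the slopes of $\hat f$.

The difference $\gamma_I-\gamma'_I$ is affine, so its variation norm is at most $C$ times its mean absolute value. By the choice of $\gamma_I$, that mean is at most twice the mean of $|\delta^\circ-\gamma_I'|$. Therefore

$$
\kappa_I:=\|\delta-\gamma_I\|_{BV(I)}\le C\Big(\epsilon_I+|I|^{-1}\sum_I|\delta-\delta^\circ|\Big).
$$

For $d_j\ge2$, summing (19) over $\mathcal P(h_j)$ shows that the total variation of $\delta_j$ on the inner blocks is $\prec h_1^{-1/2}+nh_j^{-3/2}\prec n^{-1/5}$. Together with (24) and $\|\delta\|_{BV}\le C$, this gives

$$
\sum_{I\text{ good}}\kappa_I\prec\nu^{-1/4},\qquad \sum_{I\text{ bad}}\kappa_I\prec1 .
$$

Put $\zeta_i(\gamma)=w_i\{U_i(\gamma(i))-U_i(0)\}$. Apply Lemma 3, and then Cauchy–Schwarz separately over good and bad blocks. By (22),

$$
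\sum_{I\text{ inner}}\Big|\sum_{i\in I}\{\xi(i)-\zeta_i(\gamma_I)\}\Big|\prec\nu^{22}+\sum_I(|I|\kappa_I)^{1/2}\prec n^{1/2}\nu^{-1/8}. \tag{25}
$$

*Step 4: cancellation.* For $\gamma\in\mathcal G_I$ we have

$$
|\zeta_i(\gamma)|\le\bar\zeta_i:=C\{\tilde\Omega_i(0,\sigma)+\sigma\},\qquad \mathbb E\bar\zeta_i\le C\sigma .
$$

The points omitted from the sets $J^\circ$ thus contribute $\prec\nu^{29}\sigma$ in total. For a sub-block $J\subset I$, put

$$
T_J(\gamma)=\sum_{i\in J^\circ}\zeta_i(\gamma),\qquad \mu_J(\gamma)=\mathbb E\{T_J(\gamma)\mid S_J\}.
$$

The collections $((\tilde Z_i)_{i\in J^\circ},G_J)$ are independent over $J$. Given $S$, the variables $T_J(\gamma_I)$ are therefore independent with means $\mu_J(\gamma_I)$. Lemma 2(ii) gives $\mathbb E\max_\gamma|T_J(\gamma)|^2\prec|J|\sigma$. By Kolmogorov's inequality conditionally on $S$, the partial sums of $T_J(\gamma_I)-\mu_J(\gamma_I)$ are $\prec(n\sigma)^{1/2}\le\nu^{21}$.

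It remains to bound the means. Choose measurable maps $\gamma(\cdot)$ into $\mathcal G_I$ and $\mathbf a(\cdot)$ into the unit ball such that

$$
\mathbb E\max_\gamma|\mu_J(\gamma)|=\sum_{i\in J^\circ}\mathbb E\{\mathbf a(S_J)^\top\zeta_i(\gamma(S_J))\}.
$$

Let $S_J^{(i)}$ be $S_J$ with the terms $X_l$, $|l-i|\le M$, deleted. It is independent of $\tilde Z_i$. The $i$-th expectation would therefore vanish if $S_J$ were replaced by $S_J^{(i)}$.

Given all the $\tilde Z_l$, these two vectors are normal with covariance $\nu^{22}$ times the identity. The total variation distance between their laws is at most $\nu^{-11}\sum_{|l-i|\le M}|X_l|$. By Hölder's inequality, the $i$-th expectation is at most

$$
2\nu^{-11}\,\mathbb E\Big(\bar\zeta_i\sum_{|l-i|\le M}|X_l|\Big)\prec\sigma\nu^{-11}.
$$

Hence $\sum_J|\mu_J(\gamma_I)|\prec n\sigma\nu^{-11}=n^{1/2}\nu^{-1/2}$.

All bounds in this step are smaller than the bound in (25), which equals $n^{1/2-1/480}$. ∎

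### B.4 Proofs of the main results

**Proof of Proposition 3.** By (18) and (A4),

$$
w_i\Sigma_i\delta(i)=v(i)+X_i+\xi(i)+O(|\delta(i)|^2). \tag{26}
$$

By (19), the partial sums of $v_j$ are $\prec h_j^{1/2}\le nr_n$ for finite $d_j$. Also $\|\delta\|^2\prec n/h_1\le n^{1/3}\le nr_n$. By (20) and Lemma 4, the partial sums of $\xi$ are $\prec nr_n$. Multiply (26) by $\Sigma_i^{-1}$, which has bounded variation, and apply (2). Finally, replace $X_i$ by $w_iW_i$ using Lemma 2(i). ∎

**Lemma 5.** *Let $K_i$ be bounded deterministic matrices, and suppose that $n^{-1}\operatorname{Var}(\sum_{i\le nt}K_iW_i)\to\Gamma(t)$ for every $t$. Then $n^{-1/2}\sum_{i\le nt}K_iW_i$ converges weakly to the continuous centered Gaussian process with covariance $\Gamma(s\wedge t)$. For $m$ as in Theorem 3, so does $n^{-1/2}\sum_{i\le nt}R_{b(i)}K_iW_i$, conditionally on the data in probability. Here $b(i)$ is the bootstrap block containing $i$.*

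*Proof.* By Lemma 2(i), the variance functions change by at most $C(|t-s|+1/n)$ between $s$ and $t$. Thus $\Gamma$ is continuous. We may also replace $W_i$ by $\tilde W_i$.

For the first claim, use blocks of length $\lfloor n^{1/3}\rfloor$ and delete the first $M$ points of each. By Lemma 2(ii), the deleted points and the incomplete block contribute $o(\sqrt n)$, uniformly in $t$ and in $L^2$. The remaining block sums are independent, have limiting variance function $\Gamma$, and satisfy Lyapunov's condition. The Lindeberg invariance principle applies.

For the second claim, let $Y_b$ be the sum of $K_i\tilde W_i$ over bootstrap block $b$. The partial sums within these blocks are $\prec\sqrt m=o(\sqrt n)$. The conditional variance from the blocks completed by time $nt$ is $n^{-1}\sum_bY_bY_b^\top$.

The mean of this matrix tends to $\Gamma(t)$. Indeed, the omitted covariances between blocks total $O(1/m)$ after division by $n$, and they are negligible in the uncorrelated case. Its entries have variance $\prec m/n$, since $\mathbb E|Y_b|^4\prec m^2$ and the $Y_b$ are $(M+1)$-dependent. The same invariance principle therefore applies conditionally, along almost surely convergent subsequences. ∎

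The increment bound in this proof also shows that every subsequence has a further subsequence along which the variance functions converge.

**Proof of Theorem 2.** Part (i) follows from Proposition 3 with unit weights and Lemma 5 with $K_i=\Sigma_i^{-1}$.

For (ii), the box is inactive for the constant coordinates by (19). Thus (6) gives $\sum_iv_j(i)=0$ for $j>q$. The matrices $Q_i$ have bounded variation, so (2) and (19) give $|\sum_iQ_i^\top v(i)|\prec h_q^{1/2}$. Also

$$
Q_i^\top\Sigma_i\delta(i)=Q_i^\top\Sigma_iQ_i(\hat\beta_c-\beta_c).
$$

Multiply (26) by $Q_i^\top$ and sum. The bounds on $\xi$ and $\|\delta\|^2$ did not require all orders to be finite, and $\sum_iQ_i^\top\Sigma_iQ_i$ has smallest eigenvalue at least $c_0n$. This proves the expansion. Lemma 5 with $K_i=Q_i^\top$, applied along subsequences, gives normality. ∎

**Proof of Theorem 3.** For large $n$, every realization of the bootstrap weights is admissible. This is immediate from (A5) in the uncorrelated case. Otherwise (A5) and Lemma 2(i) give, for $|I|\ge\sqrt n$,

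$$
\operatorname{Var}\Big(\sum_Iw_iW_{ij}\Big)\ge\frac{c_0}4(|I|-2m)-C\Big(\frac{|I|}m+1\Big)\ge\frac{c_0|I|}8 .
$$

Conditioning on the weights, we can apply Proposition 3 and (19) to $\delta^*=\hat\beta^*-\beta$. Hoeffding's inequality gives $|\sum_I(w_i-1)|\prec(m|I|)^{1/2}$. Applying (2) on the cells of $\mathcal P(h_1)$ yields

$$
\max_k\Big|\sum_{i\le k}(w_i-1)\delta^*(i)\Big|\prec m^{1/2}n^{1/3}.
$$

This is smaller than $n^{1/2}$ by a power of $n$. Subtracting the expansion in Theorem 2 therefore gives

$$
\sup_t\Big|\Phi_n(t)-n^{-1/2}\sum_{i\le nt}R_{b(i)}\Sigma_i^{-1}W_i\Big|=o_{\mathbb P}(1).
$$

By Markov's inequality, the error is also negligible conditionally on the data. Lemma 5 proves the conditional convergence when $\Gamma_n\to\Gamma$.

For coverage, pass to a subsequence along which $\Gamma_n$ converges. The matrix $\Gamma(1)$ is positive definite. To see this, split time into blocks of a large fixed length $N$ and freeze $\Sigma_i^{-1}$ on each. Assumptions (A4) and (A5), with Lemma 2(i), bound the smallest eigenvalue of $\Gamma_n(1)$ below by $c-C/N-CN^2/n$.

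Thus $\sup_t|\mathbf C\mathbf U(t)|_\infty$ is the norm of a nonzero centered Gaussian element of a separable Banach space, and its distribution function is continuous. The statistic and its bootstrap version both converge to this law. Coverage therefore tends to $1-\alpha$ along every such subsequence, and hence along the whole sequence. ∎

**Proof of Proposition 1.** The distances of $\mathbf C\hat\Lambda$ and $\mathbf C\Lambda$ from $\mathcal H$ differ by at most $\sup_t|\mathbf C(\hat\Lambda-\Lambda)(t)|_\infty$. For a singleton under the null, the former distance equals this supremum up to $o(n^{-1/2})$. The claims follow from Theorem 3, the continuity of the subsequential limit laws, and $\hat q_{1-\alpha}=O_{\mathbb P}(1)$. ∎
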